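# Sharp Limits on Multiple Importance Sampling When Zero-Valued Samples Are Discarded

Claude

*Autonomous unpublished manuscript*

Negative weights let multiple importance sampling (MIS) break Veach's variance bound for the balance heuristic. We determine how far the bound can be broken by estimators that *discard* zero-valued samples: they may count such samples, but ignore where they fell. Every MIS weighting is of this kind. For a bounded number of independent draws on a continuous domain, we find the least variance that any unbiased discarding estimator can have at a given integrand. Nonlinear estimators and adaptive sample allocation are allowed, yet MIS weights attain the minimum.

If every technique returns a zero with probability at least $q>0$, the balance heuristic with the same expected sample counts is within a factor $(1+q)^2/(4q)$ of this minimum. For non-negative integrands we obtain the best factor for every allocation. We also show that Veach's bound becomes valid and sharp once multiplied by $(1-q)/q$, so its original form is guaranteed exactly when $q\ge 1/2$. Finally, given $q$, a single unbiased estimator comes within a factor $1+O(1/(qR))$ of the minimum after $R$ iterations. This order is optimal for $q\le1/2$ and $R\ge 1/q$.

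Additional Key Words and Phrases: Monte Carlo integration, balance heuristic, negative weights, variance lower bounds

## 1 INTRODUCTION

Multiple importance sampling [Veach and Guibas 1995] combines samples from several techniques through weighting functions. The usual choice, the balance heuristic, is supported by Veach's bound on how much other weights can improve on it. Kondapaneni et al. [2019] found that the bound needs non-negative weights. They derived optimal weights of arbitrary sign and showed that these can violate it.

Their work gives no replacement for the bound, and its footnote 2 leaves open whether nonlinear combinations do better still. We approach both questions through a remark in their Sec. 7.3, which warns that samples with zero integrand value must be kept. No choice of weights can make such a sample contribute. When the integrand has zeros, as it does in shadows, their estimator therefore draws on two resources: negative weights and the positions of zero-valued samples.

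We determine exactly what is possible without the second resource. Our results assume an atomless domain, finitely many techniques and a bounded number of independent draws.

- **An optimum over all unbiased discarding estimators** (Sec. 5). Adding one diagonal term to the linear system of Kondapaneni et al. gives the best MIS weights in the presence of zeros. No unbiased discarding estimator does better, at any integrand or sample size, even if it is nonlinear or adaptive. Biased ones obey the same limit in a local asymptotic sense.
- **Sharp bounds for the balance heuristic** (Sec. 6). When each technique returns a zero with probability at least $q>0$, we give the best additive and multiplicative bounds for non-negative integrands and every allocation. At $q=1/2$, the balance heuristic is within a factor $9/8$ of every unbiased discarding estimator.
- **The price of not knowing the integrand** (Sec. 7). Given such a $q$, one estimator is nearly optimal for all integrands at once, and it solves no linear system. A lower bound matches its rate for $q\le 1/2$ and at least $1/q$ iterations.

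## 2 PREVIOUS WORK

*Variance bounds for MIS.* Veach [1997] compares the balance heuristic with other non-negative weights. Sbert and Elvira [2019] and Mukerjee and Elvira [2022] compare further families of MIS schemes, and Llorente and Martino [2025] survey optimality results. We know of no earlier sharp bound against weights of arbitrary sign or against nonlinear estimators.

*Control variates.* Owen and Zhou [2000] use the sampling densities as control variates. Kondapaneni et al. [2019], the work closest to ours, recover this estimator by optimizing the weights, and Hua et al. [2023] apply it to global illumination. Our weights come from the same least-squares problem after each technique is given a private outcome for its failures. This is a natural implementation device and we claim no priority for it. Our contribution is its optimality beyond the MIS family and the bounds that follow.

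*Statistical efficiency.* Tan [2004] and Kallus et al. [2021] prove asymptotic optimality results for fully observed samples from several distributions. With full observations, no positive variance bound holds for all unbiased estimators at a fixed integrand, as is classical in survey sampling [Godambe and Joshi 1965]. We show that discarding zeros changes this. Finite-sample guarantees for fitted control variates, such as those of Leluc et al. [2021], assume sub-Gaussian residuals and bounds on the controls. Our Sec. 7 assumes only finite variance and a lower bound on the failure probabilities.

*Borrowed tools.* We use the sequential Cramér–Rao argument of Wolfowitz [1947], the van Trees inequality [Gill and Levit 1995] and Lyapunov's convexity theorem [Lindenstrauss 1966]. The factor $(1+q)^2/(4q)$ is Kantorovich's constant, familiar from the inefficiency of least squares [Bloomfield and Watson 1975]. Our algorithm combines sample splitting [Avramidis and Wilson 1993] with weighted averaging of stochastic gradient iterates [Lacoste-Julien et al. 2012].

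## 3 MULTIPLE IMPORTANCE SAMPLING

*Setting.* Let $D$ be a standard Borel space with an atomless $\sigma$-finite measure $\mathrm dx$, for example the surfaces of the lights. We estimate $F=\int_D f\,\mathrm dx$. Write $S=\{f\ne0\}$ and $\langle u,v\rangle=\int_S uv\,\mathrm dx$. There are $N\ge2$ densities $p_i$ with sample counts $n_i>0$. Put

$$M=\sum_i n_i,\qquad m=\sum_i n_ip_i,\qquad H=\langle f,f/m\rangle,\qquad b_i=\langle f,p_i/m\rangle .$$

We assume throughout that $m>0$ on $S$ and $H<\infty$. The *failure probability* of technique $i$ is $q_i=1-\langle 1,p_i\rangle$.

*MIS estimators.* Let the weights $w_i$ sum to one on $S$ and vanish where $p_i=0$. For independent $X_{ij}\sim p_i$, the estimator

$$\sum_{i=1}^N\sum_{j=1}^{n_i}\frac{w_i(X_{ij})f(X_{ij})}{n_ip_i(X_{ij})}\tag{1}$$

is unbiased, with variance

$$V[w]=\sum_i\frac1{n_i}\left(\int_S\frac{w_i^2f^2}{p_i}\,\mathrm dx-\langle w_i,f\rangle^2\right).\tag{2}$$

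For non-integer counts, which arise as expected counts, we take (2) as the definition.

*Balance heuristic.* The weights $w_i=n_ip_i/m$ have variance $V^b=H-\sum_i n_ib_i^2$. For $f\ge0$ and non-negative weights, Veach's bound is

$$V^b-V[w]\le\left(\frac1{n_{\min}}-\frac1M\right)F^2,\qquad n_{\min}=\min_i n_i.\tag{3}$$

## 4 REVISITING THE OPTIMAL WEIGHTS

### 4.1 Motivation

Consider two lights of unit area. The first is visible, with $f=1$, and the second is occluded, with $f=0$. Take one sample from each of the piecewise constant densities $p_1=(\frac12,\frac12)$ and $p_2=(\frac14,\frac34)$.

The balance heuristic has variance $7/9$. Since $f=3p_1-2p_2$, the control variate estimator of Kondapaneni et al. has variance zero. Its weights on the visible light are $(\frac32,-\frac12)$, but inserting them in (1) gives variance $3$. By Theorem 5.2 below, the best weights have variance $3/4$. Here almost the whole improvement comes from the samples that hit the occluded light.

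### 4.2 Which estimators should we compare with?

We cannot usefully compare with all unbiased estimators. When run on an integrand $f'$, the estimator $F+\sum_{ij}(f'-f)(X_{ij})/m(X_{ij})$ is unbiased, and it is exact at $f'=f$. It must, however, evaluate its stored function $f$ at samples where $f'$ vanishes. We remove only that ability.

**Definition 4.1.** A *discarding estimator* makes at most $J$ draws, for some fixed finite $J$. Before each draw it selects a technique, or stops, using a random seed and the earlier outcomes. A fresh draw $X\sim p_i$ reveals $X$ and the integrand value if that value is nonzero. Otherwise it reveals only a failure symbol $\perp_i$. The output is any function of the seed and the outcomes. All these rules are measurable.

An *occlusion* of $f$ is an integrand $f1_K$ with $K\subseteq S$ measurable. This includes $f$ itself.

A discarding estimator may be designed with complete knowledge of $f$ and the densities. We only ask that it remain unbiased when parts of the domain go dark.

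## 5 OPTIMAL DISCARDING ESTIMATORS

**Problem 1.** *Among discarding estimators that are unbiased for every occlusion of $f$ and have expected counts $n_i$ on $f$, bound the variance at $f$ from below, and attain the bound when the counts are integers.*

We first give each technique its own failure point.

**Definition 5.1.** On $\tilde S=S\cup\{\perp_1,\dots,\perp_N\}$, let $P_i$ have density $p_i$ on $S$ and mass $q_i$ at $\perp_i$. Let $\mu=\sum_i n_iP_i$. On $S$, set $h=f/m$ and $\phi_i=n_ip_i/m$. At $\perp_k$, set $h=0$ and $\phi_i=\delta_{ik}$. Define

$$L(\beta)=\int(h-\beta\cdot\phi)^2\,\mathrm d\mu,\qquad V^*=\min_{\beta\in\mathbb R^N}L(\beta).\tag{4}$$

We will repeatedly use that $\phi_i\ge0$, $\sum_i\phi_i=1$ and $\phi_i\,\mathrm d\mu=n_i\,\mathrm dP_i$. Multiplying all counts by $R$ divides $V^*$ by $R$.

**Theorem 5.2.** *Let $\mathbf A$ have entries $\langle p_i,p_k/m\rangle$. The system*

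$$\big(\mathbf A+\operatorname{diag}(q_i/n_i)\big)\,\alpha=b\tag{5}$$

*has a solution. The weights given on $S$ by*

$$w_i^*=\frac{\alpha_ip_i}{f}+\frac{n_ip_i}{m}\left(1-\frac{\sum_k\alpha_kp_k}{f}\right)\tag{6}$$

*minimize (2), and $V[w^*]=V^*$.*

The proof is in Appendix A. We write $T^*$ for the estimator (1) with these weights. If all $q_i=0$, they are the weights of Kondapaneni et al. The next theorem shows that their optimality reaches far beyond the form (1).

**Theorem 5.3.** *Let $T$ be a discarding estimator that is unbiased for every occlusion of $f$. Let $n_i>0$ be its expected number of draws from $p_i$ when run on $f$. Then, at $f$,*

$$\operatorname{Var}T\ge V^*.\tag{7}$$

*If the counts are deterministic and $\operatorname{Var}T<\infty$, then*

$$\operatorname{Var}T=V^*+\mathrm E\,(T-T^*)^2.\tag{8}$$

For unbiased discarding estimators, this answers the question about nonlinear combinations: they never help. Adaptive allocation helps only through the expected counts it produces. The theorem does not require $f$ itself to have zeros.

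The proof, in Appendix B, observes that a very finely perforated occluder acts like a semi-transparent one. Unbiasedness under occlusion therefore implies unbiasedness along a smooth family of distributions, where a Cramér–Rao argument applies.

A biased estimator can be exact at $f$ by always returning $F$. It cannot improve on $V^*$ throughout a neighborhood of $f$, as we prove in Appendix C.

**Theorem 5.4.** *Fix integer counts $n_i$ and $\varepsilon>0$. Let $T_R$ be any discarding estimator, possibly biased, that non-adaptively draws $Rn_i$ samples from $p_i$. Then*

$$\liminf_{R\to\infty}\;R\,\sup_K\mathrm E_{f1_K}\left(T_R-\int_Kf\,\mathrm dx\right)^2\ge V^*,$$

*where $K$ ranges over the subsets of $S$ with $\int_{S\setminus K}p_i\,\mathrm dx\le\varepsilon$ for all $i$.*

## 6 SHARP BOUNDS FOR THE BALANCE HEURISTIC

### 6.1 The bounds

Let $\kappa=n_{\min}/(M-n_{\min})$. For equal counts, $\kappa=1/(N-1)$.

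**Theorem 6.1.** *Let $0<q<1$ and suppose that $q_i\ge q$ for all $i$.*

*(a) For integrands of any sign,*

$$V^b\le\frac{(1+q)^2}{4q}\,V^*.\tag{9}$$

*(b) For $f\ge0$,*

$$V^b-V^*\le\frac{1-q}{q}\left(\frac1{n_{\min}}-\frac1M\right)F^2,\tag{10}$$

$$V^b\le\left(1+\frac{(1-q)^2}{q\,\big(2+2\sqrt{1+\kappa}+\kappa q\big)}\right)V^*.\tag{11}$$

*(c) For every $q$ and every vector of counts, the constants in (10) and (11) are best possible. They remain so if $V^b$ is replaced by the least variance attainable with non-negative weights.*

Appendix D gives the proof. Letting $\kappa\to0$ shows that the constant in (9) is the best one valid for all allocations. By Theorem 5.3, we may replace $V^*$ in (9)–(11) by the variance of any unbiased discarding estimator with these expected counts.

### 6.2 Variance considerations

*Relation to Veach's bound.* The largest factor by which (3) can fail is the success odds $(1-q)/q$. For $q\ge1/2$, Veach's bound holds against negative weights and against every unbiased discarding estimator. For each $q<1/2$ and each allocation, some choice of techniques, integrand and weights violates it.

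Table 1. Largest possible improvement over the balance heuristic for $f\ge0$.

| Failure probability $q$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| Multiplier of Veach's bound | 99 | 9 | 3 | 1 | 1/3 |
| Variance ratio, any counts | 25.50 | 3.025 | 1.563 | 1.125 | 1.021 |
| Variance ratio, $N=2$, equal counts | 21.26 | 2.644 | 1.443 | 1.094 | 1.015 |

An unbiased tenfold gain at the same expected counts thus requires either a technique that fails less than 2.7% of the time, or the positions of the zero-valued samples.

*Relation to control variates.* The estimator of Kondapaneni et al. has variance

$$V^{\rm cv}=\min_\alpha\int_{\{m>0\}}\frac{(f-\sum_i\alpha_ip_i)^2}{m}\,\mathrm dx .$$

By Cauchy–Schwarz, the part of this integral outside $S$ is at most $\sum_i\alpha_i^2q_i/n_i$. That sum is the contribution of the failure points to (4) when $\alpha_i=n_i\beta_i$. Hence $V^{\rm cv}\le V^*$, and Sec. 4.1 shows that the ratio can be zero.

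If the techniques have disjoint supports outside $S$, the two parts agree and $V^{\rm cv}=V^*$. Theorem 6.1 then limits the control variate estimator as well.

## 7 APPROACHING THE OPTIMUM IN PRACTICE

The estimator $T^*$ depends on $f$. We now ask how close one estimator can come to the bound (7) for all integrands at once.

We run an even number $R=2r$ of iterations, each with integer counts $n_i\ge1$, so the bound is $V^*/R$. Samples are regarded as points $Y\in\tilde S$. A failed sample needs no density evaluations.

```
ALGORITHM 1: Discarding estimator with fitted coefficients
for k = 1, 2 do                            // two independent halves
    β⁰ ← 0
    for t = 0, ..., r−1 do
        draw nᵢ samples from each pᵢ
        gᵢ ← (1/nᵢ) Σ_Y (h(Y) − βᵗ·φ(Y)) φᵢ(Y)   // all new samples
        γₜ ← 4 + qt/2
        βᵗ⁺¹ ← βᵗ + g/γₜ
    β̂ₖ ← Σ_{t<r} γₜβᵗ / Σ_{t<r} γₜ
    Fₖ ← (1/r) Σ_Y h(Y)                    // all samples of this half
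    vₖ ← (n₁, ..., n_N) − (1/r) Σ_Y φ(Y)
return (F₁ + β̂₂·v₁ + F₂ + β̂₁·v₂)/2
```

All sums can be accumulated as the samples arrive. The algorithm needs $O(N)$ memory and $O(N)$ arithmetic per sample.

**Theorem 7.1.** *Let $0<q<1$.*

*(a) Algorithm 1 is an unbiased discarding estimator. Whenever all $q_i\ge q$, its variance is at most*

$$\left(1+\frac{36}{qR}\right)\frac{V^*}{R}.$$

*(b) For every integer $R\ge1/q$ there are two techniques, with $n_1=n_2=1$, that have the following property. Let $T$ be a discarding estimator that non-adaptively draws $R$ samples from each and is unbiased for all bounded $f\ge0$. Then*

$$\sup_f\frac{\operatorname{Var}T}{V^*/R}\ge1+\frac{(1-q)^2}{81\,qR},$$

*where the supremum is over nonzero bounded $f\ge0$ with $q_1,q_2\ge q$.*

The proof is in Appendix E. The factor in (a) does not depend on the number of techniques, their overlap or the tails of $f/m$.

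## 8 LIMITATIONS AND FUTURE WORK

*Sampling model.* Each draw is fresh. Quasi-Monte Carlo sampling and the correlated connections of bidirectional path tracing are not covered. Extending Theorem 5.3 to shared subpaths would be the next step toward those methods.

*Failure probabilities.* Theorem 6.1 needs every technique to fail with positive probability, and only exact zeros count. It gives no limit in a fully lit pixel where some technique never fails. Its extremal examples use large weights on a region where $f$ is small but positive.

*Applications.* We report no rendering experiments. Algorithm 1 needs a valid $q$ for its variance guarantee, though not for unbiasedness, and the constants in Theorem 7.1 are not optimized.

## 9 CONCLUSION

For independent draws on a continuous domain, MIS with the weights (6) is the best unbiased way to combine samples once zeros are discarded. When every technique fails with probability at least $q$, its largest advantage over the balance heuristic is an explicit function of $q$ and the sample counts. Frequent failures make that advantage small, so large gains at a fixed allocation must then come from the zero-valued samples themselves.

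## A PROOF OF THEOREM 5.2

Write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $\beta^*\cdot\phi$ be the orthogonal projection of $h$ onto the span of the $\phi_i$, and let $e=h-\beta^*\cdot\phi$. Then

$$\int e\,\mathrm dP_i=0\ \text{ for all }i,\qquad \|e\|^2=\int eh\,\mathrm d\mu=V^*.\tag{12}$$

Put $\alpha_i=n_i\beta_i^*$. The first equations in (12) read $b_i-(\mathbf A\alpha)_i-q_i\alpha_i/n_i=0$. So (5) is the system of normal equations for (4) and has a solution.

With the weights (6), a sample $Y\in S$ from technique $i$ contributes $e(Y)+\beta_i^*$ to (1). The same formula gives $0$ at $\perp_i$. By (12), $V[w^*]=\sum_in_i\int e^2\,\mathrm dP_i=V^*$. Integrating $e$ against $\mu$ gives $\sum_in_i\beta_i^*=F$, so for integer counts

$$T^*=F+\sum_{ij}e(Y_{ij}).\tag{13}$$

Now take any weights of finite variance. Let $c_i=w_if/(n_ip_i)$ on $S\cap\{p_i>0\}$ and $c_i=0$ elsewhere, and let $\beta_i=\int c_i\,\mathrm dP_i$. Since $\sum_i\phi_ic_i=h$, Jensen's inequality gives

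$$V[w]=\int\sum_i\phi_i(c_i-\beta_i)^2\,\mathrm d\mu\ge L(\beta)\ge V^*.\qquad\square$$

## B PROOF OF THEOREM 5.3

*Records.* Pad every run to exactly $J$ draws with an idle technique $0$ that always fails, so $p_0=0$ on $S$. A record consists of the seed and outcomes $y_1,\dots,y_J\in S\cup\{\perp\}$. Let $\nu$ be the product of the law of the seed with $(\mathrm dx+\delta_\perp)^{\otimes J}$.

Under any occlusion, a value reported at $x$ equals $f(x)$. The output $T$ and the selected techniques $I_t$ are therefore the same functions of the record for all occlusions. Each $I_t$ depends only on the seed and $y_1,\dots,y_{t-1}$.

For bounded measurable $\tau:S\to\mathbb R$, define

$$\ell_i^\tau(x)=\tau(x)p_i(x),\qquad \ell_i^\tau(\perp)=1-\langle\tau,p_i\rangle,\qquad \Lambda^\tau=\prod_{t=1}^J\ell_{I_t}^\tau(y_t),$$

and put $\mathrm E_\tau\Theta=\int\Theta\Lambda^\tau\,\mathrm d\nu$. For $\tau=1_K$, this is the expectation under the integrand $f1_K$.

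Let $\bar\Lambda$ be the same product with factors $p_{I_t}(y_t)$ on $S$ and $1$ at $\perp$. Call $\Theta$ *admissible* if $\Theta\bar\Lambda$ is integrable. Bounded functions are admissible, because $\int\bar\Lambda\,\mathrm d\nu\le2^J$.

Split the integral according to the sequence $(i_t)$ of techniques and the set $B$ of successful draws. For admissible $\Theta$, this writes $\mathrm E_\tau\Theta$ as a finite sum of terms

$$\prod_{t\notin B}\big(1-\langle\tau,p_{i_t}\rangle\big)\int_{S^B}\Psi(x)\prod_{t\in B}\tau(x_t)\,\mathrm dx,\tag{14}$$

where $\Psi\in L^1(S^B)$ does not depend on $\tau$.

We use Lyapunov's theorem in the following form. On an atomless space, given finitely many integrable functions $u_j$ and a measurable $\tau$ with values in $[0,1]$, some set $K$ satisfies $\int_Ku_j=\int\tau u_j$ for all $j$.

**Lemma B.1.** *For measurable $\tau:S\to[0,1]$, there are sets $K_k\subseteq S$ with $\langle1_{K_k},f\rangle=\langle\tau,f\rangle$ and $\langle1_{K_k},p_i\rangle=\langle\tau,p_i\rangle$ for all $i$, such that $\mathrm E_{1_{K_k}}\Theta\to\mathrm E_\tau\Theta$ for every admissible $\Theta$.*

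*Proof.* Apply Lyapunov's theorem to $f$, the $p_i$ and the first $k$ members of a dense sequence in $L^1(S)$. Then $\int_{K_k}u\to\int\tau u$ for every $u\in L^1(S)$. The integral in (14) therefore converges when $\Psi$ is a product of functions of one variable. Linear combinations of such products are dense in $L^1(S^B)$, and the multipliers are bounded by one. So it converges for every $\Psi$. $\square$

*Step 1: $T$ is admissible.* By repeated use of Lyapunov's theorem, partition $S$ into sets $S_0,\dots,S_J$ with $\int_{S_j}p_i=(1-q_i)/(J+1)$ for all $i,j$. When $S_j$ is occluded, every technique fails with probability at least $1/(J+1)$. Every record avoids at least one $S_j$. Hence

$$\bar\Lambda\le(J+1)^J\sum_j\Lambda^{1_{S\setminus S_j}}.$$

Since $T$ has a finite mean under each occlusion, it is admissible.

*Step 2: extension of unbiasedness.* Lemma B.1 gives

$$\mathrm E_\tau T=\langle\tau,f\rangle\tag{15}$$

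whenever $0\le\tau\le1$. For an arbitrary bounded $\tau$, substitute $\frac12+\theta(\tau-\frac12)$ in (15). By (14), both sides are polynomials in $\theta$. They agree near $\theta=0$, hence also at $\theta=1$. So (15) holds for all bounded $\tau$.

*Step 3: differentiation.* Let $\mathcal U$ be the orthogonal complement of the $\phi_i$ in $L^2(\mu)$. Its members are the functions with mean zero under every $P_i$. Take a bounded $u\in\mathcal U$ and set $\tau=1+\theta u$ on $S$. Then

$$\ell_i^\tau(\perp)=q_i-\theta\langle u,p_i\rangle=q_i\big(1+\theta u(\perp_i)\big).$$

Let $Y_t=y_t$ for a successful draw and $Y_t=\perp_{I_t}$ otherwise, and set $u(\perp_0)=0$. We obtain $\Lambda^\tau=\Lambda^1\prod_t(1+\theta u(Y_t))$. Comparing the coefficients of $\theta$ in (15) gives, under $f$,

$$\mathrm E[T\,U_u]=\int uh\,\mathrm d\mu,\qquad U_u=\sum_tu(Y_t).\tag{16}$$

*Step 4: conclusion.* We may assume $\operatorname{Var}T<\infty$. For every $u\in\mathcal U$, the terms of $U_u$ are martingale differences, so

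$$\mathrm E\,U_u=0,\qquad \mathrm E\,U_u^2=\sum_in_i\int u^2\,\mathrm dP_i=\|u\|^2.$$

Bounded functions are dense in $\mathcal U$: truncate, then subtract the projection onto the span of the bounded functions $\phi_i$. Thus (16) holds for all $u\in\mathcal U$, in particular for $u=e$. By (12), $\mathrm E[(T-F)U_e]=\mathrm E\,U_e^2=V^*$, and therefore

$$\mathrm E\,(T-F-U_e)^2=\operatorname{Var}T-V^*.$$

This proves (7). Together with (13), it proves (8). $\square$

## C PROOF OF THEOREM 5.4

Assume $V^*>0$, as otherwise there is nothing to prove. Fix a bounded nonzero $u\in\mathcal U$ and $0<\delta\le\min(\varepsilon/2,1/4)$. For $|\theta|\le\theta_0=\delta/\sup|u|$, let

$$\tau_\theta=1-\delta+\theta u\in[1-2\delta,1].$$

One draw with density $\ell_i^{\tau_\theta}$ has Fisher information

$$\int_S\frac{u^2p_i}{\tau_\theta}\,\mathrm dx+\frac{\langle u,p_i\rangle^2}{1-\langle\tau_\theta,p_i\rangle}\le\frac1{1-2\delta}\int u^2\,\mathrm dP_i .$$

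Here we used $\langle u,p_i\rangle=-q_iu(\perp_i)$ and $1-\langle\tau_\theta,p_i\rangle\ge q_i$. If $q_i=0$, the second term is $0/\delta=0$. The total information is at most $R\|u\|^2/(1-2\delta)$.

The densities are polynomial in $\theta$ with a fixed support, and $\psi(\theta)=\langle\tau_\theta,f\rangle$ is affine with slope $\int uh\,\mathrm d\mu$. The van Trees inequality bounds the Bayes risk for $\psi$ below by the squared slope divided by the sum of the average sample information and the prior information. The prior $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ has information $\pi^2/\theta_0^2$. Hence

$$\sup_\theta\mathrm E_{\tau_\theta}\big(T_R-\psi(\theta)\big)^2\ge\frac{\left(\int uh\,\mathrm d\mu\right)^2}{R\|u\|^2/(1-2\delta)+\pi^2/\theta_0^2}.\tag{17}$$

For each $\theta$, the sets from Lemma B.1 satisfy $\int_{K_k}f=\psi(\theta)$ and $\int_{S\setminus K_k}p_i\le2\delta\le\varepsilon$. Apply the lemma to $\min\{(T_R-\psi(\theta))^2,c\}$ and let $c\to\infty$. This shows that the supremum over $K$ in the theorem is at least the left side of (17).

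Multiply by $R$ and let $R\to\infty$, then $\delta\to0$, and finally $u\to e$ in $L^2(\mu)$. By (12), the limit is $V^*$. $\square$

## D PROOF OF THEOREM 6.1

*Spectral form.* Put $s=1-q$. Give $\mathbb R^N$ the inner product $(\beta,\beta')=\sum_in_i\beta_i\beta_i'$, with norm $|\cdot|$. Define $(G\beta)_i=\int\beta\cdot\phi\,\mathrm dP_i$. Then $(\beta,G\beta')=\int(\beta\cdot\phi)(\beta'\cdot\phi)\,\mathrm d\mu$, so $G$ is self-adjoint. Moreover $G\mathbf1=\mathbf1$ and

$$L(\beta)=H-2(b,\beta)+(\beta,G\beta).$$

We have

$$q|\beta|^2\le(\beta,G\beta)\le|\beta|^2,\qquad L(\beta)\ge q|\beta|^2.\tag{18}$$

The upper bound is Jensen's inequality. Both lower bounds follow by keeping only the failure points in the integral.

Choose an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_k\in[q,1]$, beginning with $\mathbf1/\sqrt M$ and $\lambda_0=1$. Let $z_k$ be the coordinates of $b$, so that $z_0=F/\sqrt M$. Since $V^b=H-|b|^2$ and $V^*=H-(b,G^{-1}b)$,

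$$V^b-V^*=\sum_{k\ge1}z_k^2\,\frac{1-\lambda_k}{\lambda_k}.\tag{19}$$

The quadratic $L(\beta)-q|\beta|^2$ is non-negative. Therefore $z_k=0$ whenever $\lambda_k=q$, and we omit those indices. Its minimum is $H-\sum_kz_k^2/(\lambda_k-q)\ge0$. Substituting in $V^*=H-\sum_kz_k^2/\lambda_k$ gives

$$V^*\ge\frac qs\,z_0^2+\sum_{k\ge1}\frac{q\,z_k^2}{\lambda_k(\lambda_k-q)}.\tag{20}$$

Equality holds if $L(\beta)=q|\beta|^2$ for some $\beta$.

*Additive bound.* For $f\ge0$, the numbers $n_ib_i$ are non-negative and sum to $F$. Hence

$$\sum_{k\ge1}z_k^2=\sum_i\frac{(n_ib_i)^2}{n_i}-\frac{F^2}M\le\left(\frac1{n_{\min}}-\frac1M\right)F^2=\frac{z_0^2}{\kappa}.\tag{21}$$

With (19) and $\lambda_k\ge q$, this proves (10).

*Multiplicative bounds.* Combining (20) and (21),

$$V^*\ge\sum_{k\ge1}z_k^2\,q\left(\frac\kappa s+\frac1{\lambda_k(\lambda_k-q)}\right).\tag{22}$$

Write $\lambda_k=q+sy$ with $0<y\le1$. The coefficient of $z_k^2$ in (19), divided by its coefficient in (22), is

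$$\frac{s^2}{q}\cdot\frac{y(1-y)}{1+\kappa y(q+sy)}.\tag{23}$$

With $\rho=\sqrt{1+\kappa}$, expanding both sides verifies

$$1+\kappa y(q+sy)-(2+2\rho+\kappa q)\,y(1-y)=\big(1-(1+\rho)y\big)^2.$$

So (23) is at most $s^2/\big(q(2+2\rho+\kappa q)\big)$, with equality at $y=1/(1+\rho)$. This proves (11).

For $f$ of any sign, (22) holds with $\kappa$ replaced by zero. The same calculation gives the factor $1+s^2/(4q)=(1+q)^2/(4q)$, which proves (9).

*Sharpness.* Let $n_1=n_{\min}$, $0<a<1$ and $\varepsilon>0$. Take three cells of unit measure with the following constant values.

| | bright | dim | dark |
|---|---|---|---|
| $f$ | $1$ | $\varepsilon$ | $0$ |
| $p_1$ | $sa$ | $s(1-a)$ | $q$ |
| $p_i,\ i\ge2$ | $0$ | $s$ | $q$ |

The set $S$, the measure $\mu$ and the operator $G$ do not depend on $\varepsilon$. The quantities $V^b$ and $V^*$ are continuous in $h$, so we evaluate them in the limit $\varepsilon\to0$ with $S$ held fixed. In this limit, $F=1$ and $b=(1/n_1,0,\dots,0)$, and (21) is an equality.

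Let

$$\xi=(1,-\kappa,\dots,-\kappa),\qquad y=\frac a{1+\kappa(1-a)}.$$

The function $\xi\cdot\phi$ equals $1$ on the bright cell and $-\kappa y$ on the dim cell. Integrating against each $P_i$ gives $G\xi=(q+sy)\xi$. Since $\xi\perp\mathbf1$ and $b$ lies in the span of $\mathbf1$ and $\xi$, only this eigenvalue contributes to (19).

On the two cells of $S$, the function $h$ is a linear combination of $1$ and $\xi\cdot\phi$. As all $q_i=q$, the corresponding $\beta$ has $L(\beta)=q|\beta|^2$. Thus (20) and (22) are equalities too.

As $a$ ranges over $(0,1)$, so does $y$. The choice $y=1/(1+\rho)$ gives the constant in (11). Letting $y\to0$ gives the constant in (10).

Finally, non-negative weights must have $w_1=1$ on the bright cell and $0\le w_i\le1$ on the dim cell. For fixed $a$, their variances all equal $V^b+O(\varepsilon)$, uniformly in the weights. This completes (c). $\square$

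## E PROOF OF THEOREM 7.1

*Part (a).* We have $\mathrm EF_k=F$ and $\mathrm Ev_k=0$. Each $\hat\beta_k$ is a linear combination of sampled values of $h$ with bounded coefficients, so it is square integrable. It is independent of the other half. The output $T$ is therefore unbiased, and the same argument applies to every occlusion.

Use the notation of Appendix D. Let

$$\Delta(\beta)=L(\beta)-V^*=\big(\beta-\beta^*,G(\beta-\beta^*)\big).$$

Given the current iterate $\beta$, the vector $g$ has mean $G(\beta^*-\beta)$. By (18), the squared norm of this mean is at most $\Delta(\beta)$. Since the samples are independent and $n_i\ge1$,

$$\sum_in_i\operatorname{Var}g_i\le\sum_i\frac1{n_i}\int(h-\beta\cdot\phi)^2\phi_i^2\,\mathrm d\mu\le L(\beta).$$

So $\mathrm E|g|^2\le2\Delta(\beta)+V^*$. With $d_t=\mathrm E|\beta^t-\beta^*|^2$ and $\Delta_t=\mathrm E\Delta(\beta^t)$, this gives

$$d_{t+1}\le d_t-\frac{2\Delta_t}{\gamma_t}+\frac{2\Delta_t+V^*}{\gamma_t^2}.$$

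As $\gamma_t\ge4$, we obtain $\frac32\gamma_t\Delta_t\le\gamma_t^2(d_t-d_{t+1})+V^*$.

By (18), $qd_t\le\Delta_t$ and $d_0=|\beta^*|^2\le V^*/q$. Also $\gamma_t^2-\gamma_{t-1}^2\le q\gamma_t$. Summing by parts over $t<r$ yields

$$\tfrac32\sum_t\gamma_t\Delta_t\le\frac{16V^*}q+\sum_t\gamma_t\Delta_t+rV^*.$$

Since $\sum_t\gamma_t\ge r(15+qr)/4$ and $\Delta$ is convex,

$$\mathrm E\Delta(\hat\beta_k)\le\frac{8(16+qr)}{qr(15+qr)}\,V^*\le\frac{9V^*}{qr}.$$

Replacing both $\hat\beta_k$ by $\beta^*$ turns the output into $T^*$ for the counts $Rn_i$. Hence $T-T^*$ is the average of $(\hat\beta_2-\beta^*)\cdot v_1$ and $(\hat\beta_1-\beta^*)\cdot v_2$. For fixed $\beta$, independence of the samples gives $\mathrm E\big((\beta-\beta^*)\cdot v_k\big)^2\le\Delta(\beta)/r$. Therefore

$$\mathrm E\,(T-T^*)^2\le\frac{9V^*}{qr^2}=\frac{36V^*}{qR^2},$$

and (8) completes the proof of (a).

*Part (b).* Use the three-cell example with $N=2$, $n_1=n_2=1$ and $a=1/(2R)\le q/2$. Let $\Gamma$ be the supremum in the theorem, which we may assume finite. Let $\mathcal N$ be the event that no sample falls in the bright cell. It depends only on technique 1 and has probability at least $1-Rsa\ge1/2$.

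Let $f'$ be $f$ with the bright cell occluded. Its integral is $\varepsilon$ and its optimal variance is $O(\varepsilon^2)$. Since $\Gamma<\infty$, we get $\mathrm E_{f'}T^2=O(\varepsilon^2)$. A record without bright samples gives the same output under $f$ and $f'$, and its density under $f$ is at most its density under $f'$. Thus

$$\mathrm E_f[T^21_{\mathcal N}]=O(\varepsilon^2).\tag{24}$$

The optimal estimator behaves differently on $\mathcal N$. As $\varepsilon\to0$, Appendix D gives $\beta^*\to\frac12(\mathbf1+\xi/\lambda)$, where $\xi=(1,-1)$ and $\lambda=q+sy\le q+a\le3q/2$. In the limit, a sample of technique 2 contributes $-\phi_1/(R\lambda)$ to $T^*$ with probability $s$, and zero otherwise. Here $\phi_1=(1-a)/(2-a)\ge1/3$ is the value on the dim cell.

These $R$ contributions are independent of each other and of technique 1. Conditioning on technique 1 gives

$$\lim_{\varepsilon\to0}\mathrm E_f[(T^*)^21_{\mathcal N}]\ge\frac12\cdot\frac{sq\,\phi_1^2}{R\lambda^2}\ge\frac{2s}{81qR}.$$

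By (24), the same lower bound holds for $\liminf_{\varepsilon\to0}\mathrm E_f(T-T^*)^2$. Meanwhile $V^*/R\le H/R\to1/(Rsa)=2/s$. Identity (8) now yields $\Gamma-1\ge s^2/(81qR)$. $\square$
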